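# Learning Strategic Stability by Hypothesis Testing: Precedent, Forgetting, and Kohlberg–Mertens Stable Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study uncoupled hypothesis-testing dynamics in which players occasionally redraw small private trembles and replace rejected hypotheses by sampling near past conventions. Player $i$ gives weight $a^{-\beta_i}$ to a precedent of age $a$. Actions are observed, and players share a clock and a discretization. In every finite game, with parameters fine enough for that game, there is a sharp threshold. If $\sum_i\beta_i\le 1$, the recurring conventions approximate the whole set of perfect equilibria. If $\sum_i\beta_i>1$, they almost surely approximate a stable set in the sense of Kohlberg and Mertens, and any given stable set is approximated with positive probability. A staged version, whose parameters depend only on the action sets, is exact: in every finite game, the limit points of its conventions almost surely form a stable set. In games with finitely many equilibrium payoff vectors, a variant with utility-sensitive memory resets approximately selects, as exploration vanishes, the stable payoffs with the largest minimum transformed utility.

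## 1 Introduction

Can learning produce the refinements of Nash equilibrium that strategic reasoning recommends? The classical benchmark is the stability concept of Kohlberg and Mertens (1986). A stable set is a *minimal* closed set of equilibria that survives all small trembles. Such sets always exist, and they satisfy admissibility, iterated dominance and forward induction. In this paper, we construct hypothesis-testing dynamics whose limit sets are stable sets.

Hypothesis testing leads to approximate Nash equilibrium in general games (Foster and Young, 2003). Exploration that responds to utility adds a selection by welfare: total utility in Pradelski and Young (2012), bargaining solutions in Jindani (2022), and minimum transformed utility in Yang and Wu (2025) and Wang and Wu (2026). A separate literature relates dynamics to strategic refinements. Under topological conditions, attractors of evolutionary dynamics contain stable sets (Swinkels, 1993; Demichelis and Ritzberger, 2003), but a suitable attractor need not exist. Backward and forward induction emerge in particular classes of games (Nöldeke and Samuelson, 1993; Hart, 2002). In signaling games, the steady-state learning of Fudenberg and He (2026) can sustain outcomes that violate the Intuitive Criterion, and can exclude a Kohlberg–Mertens stable outcome. Closest to our mechanism are Hurkens (1995) and especially Kets and Voorneveld (2008), where bounded memory and a preference for recent actions lead to minimal curb sets and minimal prep sets. The idea that recency produces minimality is theirs. Their limit objects, however, are products of action sets, and generally contain non-equilibrium profiles.

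We know of no earlier process whose limit sets are shown to be the stable sets themselves in every finite game. Our starting point is the algorithm of Yang and Wu (2025), whose selection does not depend on how a rejected belief is resampled. We let the resampling distribution depend on history, and find that it can then determine the refinement.

In our dynamics, each player holds a hypothesis about the strategy profile, plays her part of it, and tests it against observed actions. A hypothesis that survives everyone's test becomes a convention. It ends when someone explores, and each player then privately redraws the minimum probabilities with which she uses her actions. New hypotheses are sampled with a bias toward precedents, which are forgotten according to a power law. Players observe actions, share a clock and a discretization, and use only their own payoffs.

We prove three results. First, with parameters fine enough for the game, the sum of the forgetting exponents decides between two classical refinements (Theorem 1). When the sum is at most one, play keeps returning to approximately every perfect equilibrium of Selten (1975). When it exceeds one, play settles near one stable set. Second, a staged version removes both the approximation and the dependence of the parameters on the game (Theorem 2). Its limit set is almost surely exactly a stable set. Third, when there are finitely many equilibrium payoff vectors, utility-sensitive resets recover the max-min criterion of Yang and Wu approximately, now as a selection among stable payoffs (Theorem 3).

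Because trembles keep changing, it is natural that the recurring conventions should accommodate all of them. The difficulty is minimality, since no player knows which conventions are dispensable. A run of suitable trembles pushes a dispensable precedent behind those that are needed. To revive it, all players must recall it at once, which at age $a$ has probability of order $a^{-\sum_i\beta_i}$. It can therefore be lost forever exactly when these probabilities are summable.

## 2 Model and Preliminaries

### 2.1 The Static Game Model

A game $G$ has $n\ge2$ players, finite action sets $A_i$ with $|A_i|\ge2$, and payoffs $u_i:\prod_jA_j\to[0,1]$. The range is a normalization that each player can make alone. Let $K=\sum_i|A_i|$. We write $\Delta$ for the set of mixed profiles, $U_i(\pi)$ for expected utility, and $U=(U_i)_i$.

Distances use the maximum norm over coordinates. For closed $F,F'\subseteq\Delta$, let $\operatorname{dist}(F,F')$ be their least distance, $\operatorname{Haus}(F,F')$ their Hausdorff distance, and $N_s(F)$ the closed $s$-neighborhood of $F$ in $\Delta$. The grid $\Delta^M$ consists of the profiles whose coordinates are multiples of $1/M$. Every profile is at distance less than $1/M$ from $\Delta^M$.

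### 2.2 Preliminaries for Strategic Stability

A *tremble* is a vector $\theta=(\theta_i)_i$ with $\theta_i\in\mathbb R_{>0}^{A_i}$ and size $|\theta|=\max_i\sum_a\theta_i(a)<1$. It restricts player $i$ to strategies $\pi_i\ge\theta_i$.

**Definition 1.** A profile $\pi$ is *$\epsilon$-acceptable* to player $i$ under $\theta_i$ if $\pi_i\ge\theta_i-\epsilon$ in each coordinate and
$$U_i(\pi)\ge\max_{\pi_i'\ge\theta_i}U_i(\pi_i',\pi_{-i})-\epsilon .$$
The set of profiles that are $\epsilon$-acceptable to everyone is $E_\epsilon(\theta)$.

Thus $E(\theta):=E_0(\theta)$ is the nonempty compact equilibrium set of the restricted game. The function $U_i$ is $K$-Lipschitz, and the maximum above is $K$-Lipschitz in each of $\pi$ and $\theta$. Hence
$$\pi\in E_\epsilon(\theta),\quad \|\pi-\pi'\|\le h,\quad\|\theta-\theta'\|\le h\quad\Longrightarrow\quad\pi'\in E_{\epsilon+3Kh}(\theta').\tag{1}$$

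**Definition 2** (Selten, 1975; Kohlberg and Mertens, 1986). The set $\mathrm{PE}$ of *perfect equilibria* consists of all limits of points $\pi^k\in E(\theta^k)$ with $|\theta^k|\to0$. For closed $F\subseteq\Delta$, let
$$\rho(F)=\limsup_{|\theta|\to0}\operatorname{dist}(F,E(\theta)),\qquad\rho(\emptyset)=\infty .$$
We call $F$ *robust* if $\rho(F)=0$. A *stable set* is a minimal robust set.

**Lemma 1.**

(a) If $F\subseteq N_s(F')$, then $\rho(F')\le\rho(F)+s$.

(b) If $\rho(F)\le s$, then $N_s(F)$ is robust.

(c) The intersection of a chain of robust sets is robust. Every robust set contains a stable set, and every stable set lies in $\mathrm{PE}$.

(d) For every stable $S$ and $\delta>0$, there is $\delta'>0$ such that each robust $F\subseteq N_{\delta'}(S)$ satisfies $\operatorname{Haus}(F,S)\le\delta$.

These standard facts are proved in Appendix A.

### 2.3 Preliminaries for Hypothesis Testing

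Suppose a profile in $\Delta^M$ is played repeatedly. Its *estimate* is the vector of empirical action frequencies, with each coordinate rounded to the nearest multiple of $1/M$. A hypothesis $b\in\Delta^M$ is rejected unless it equals the estimate. In epoch $k$, each estimate uses
$$T_k=\lceil 2M^2(k+\ln 4K)\rceil$$
rounds. By Hoeffding's inequality, it is wrong with probability at most $2Ke^{-T_k/(2M^2)}\le e^{-k}/2$.

## 3 Learning Dynamics and Limit Set

### 3.1 Learning Dynamics

The dynamics use the following quantities.

- **Trembles.** Fix $0<\lambda<\eta<1$. Let $\Theta_i$ be the set of vectors $\theta_i$ whose coordinates are multiples of $1/M$, are at least $\lambda$, and sum to at most $\eta$. We assume that $\Theta=\prod_i\Theta_i$ is nonempty.
- **Hypotheses.** Let $X=\Delta^M$. Let $C_i(\theta_i)$ be the set of profiles in $X$ that are $(3K/M)$-acceptable to player $i$, and let $C(\theta)=\bigcap_iC_i(\theta_i)$. By (1), every point of $E(\theta)$ is within $1/M$ of $C(\theta)$. In particular, $C(\theta)\neq\emptyset$.
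- **Memory.** Precedents are stored on a coarser grid $Z=\Delta^q$ of *centers*, with a radius $r\in(1/q,2/q)$. Centers have distinct positive integer *ages*. The age $\alpha(\pi)$ of a profile is the least age of a center within $r$ of it. When $\pi$ becomes a convention, that youngest center is *credited*: its age becomes $1$, and every other age rises by $1$. This is the move-to-front rule of Tsetlin (1963), applied to overlapping cells.
- **Resampling.** Player $i$ has a forgetting exponent $\beta_i\ge0$ and draws hypotheses from
$$\psi_i(b)\ \propto\ \alpha(b)^{-\beta_i}\,\mathbf 1\{b\in C_i(\theta_i)\}.$$
We write $\beta=\sum_i\beta_i$.
- **Exploration.** A player abandons a convention with probability $\xi\in(0,1)$ per epoch.

**Algorithm 1: Hypothesis Testing with Precedents.**

*Initialization.* The centers have ages $1,\dots,|Z|$ in a fixed order, and no convention is in force. Each player draws $\theta_i$ uniformly from $\Theta_i$ and then draws $b_i\sim\psi_i$.

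*In epoch $k=1,2,\dots$:*

1. Each player plays her own component of $b_i$ for $T_k$ rounds. Let $\hat\pi$ be the estimate.
2. Player $i$ *breaks away* if $\hat\pi\ne b_i$. If a convention is in force, she also breaks away with probability $\xi$.
3. For $T_k$ more rounds, those who break away play a pure strategy different from their previous strategy, and the others continue. Let $\hat\pi'$ be the new estimate.
4. If $\hat\pi'=\hat\pi\in X$, the epoch *succeeds* and hypotheses are kept. If no convention is in force, $\hat\pi$ becomes the *convention* and the ages are updated.
5. Otherwise the epoch *fails*. If a convention was in force, it ends and every player redraws $\theta_i$ uniformly. Every player then draws a new $b_i\sim\psi_i$.

All private draws are independent. Ages depend only on observed play, so all players agree on them, and player $i$ uses no payoff function except $u_i$. Breaking away makes dissent visible through actions, as in Hart and Mas-Colell (2006). It plays the role of Assumption 2 in Yang and Wu (2025) without restricting payoffs.

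### 3.2 Limit Set Characterization

Let $\pi^1,\pi^2,\dots$ be the successive conventions, and let $\Lambda$ be their set of limit points. On a fixed grid, $\Lambda$ is the set of conventions that recur infinitely often.

**Definition 3.** A set $H\subseteq\Delta$ is a *cover* if $\operatorname{dist}(H,C(\theta))\le r$ for every $\theta\in\Theta$. A *minimal cover* is a subset of $Z$ that is a cover and has no proper subset that is one.

**Assumption 1** (accuracy $\delta$). We have $q\ge8/\delta$, and:

(a) a set $H\subseteq Z$ is a cover if and only if $\rho(H)<r$;

(b) $\operatorname{Haus}\big(\bigcup_{\theta\in\Theta}C(\theta),\mathrm{PE}\big)\le\delta$.

The next proposition, proved in Appendix B, shows that this assumption restricts only the parameters.

**Proposition 1.** Fix any game, $\delta>0$ and $q\ge8/\delta$. For all but finitely many $r\in(1/q,2/q)$, Assumption 1 holds when $\eta$ is small enough, then $\lambda$ is small enough, and then $M$ is large enough.

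**Theorem 1.** Suppose Assumption 1 holds with accuracy $\delta$.

(i) If $\beta\le1$, then almost surely $\operatorname{Haus}(\Lambda,\mathrm{PE})\le\delta$.

(ii) If $\beta>1$, then almost surely $\operatorname{Haus}(\Lambda,S)\le\delta$ for some stable set $S$.

(iii) If $\beta>1$ and $S$ is any stable set, then $\Pr(\operatorname{Haus}(\Lambda,S)\le\delta)>0$, provided $q$ exceeds a bound depending on $G$, $S$ and $\delta$.

(iv) Almost surely, the upper limit of the fraction of failed epochs is at most $c\,\xi$, where $c$ does not depend on $\xi$.

Only the sum of the exponents matters, so one sufficiently forgetful player imposes stability on everyone. Parts (i)–(iii) require no limit in $\xi$. Their proofs also allow any positive, utility-dependent exploration probabilities, because these affect only how long each convention lasts.

**Example 1 (Forward induction).** Consider the following game, with payoffs multiplied by three.

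| | $L$ | $R$ |
|---|---|---|
| Out | 2, 2 | 2, 2 |
| $T$ | 3, 1 | 0, 0 |
| $B$ | 0, 0 | 1, 3 |

The perfect equilibria are $(T,L)$ and the profiles in which player 1 chooses Out and $L$ has probability at most $2/3$. The max-min criterion prefers Out. However, $B$ is strictly dominated. For small trembles with $\theta_1(T)>3\theta_1(B)$, player 2 strictly prefers $L$, and the only equilibrium is near the strict equilibrium $(T,L)$. Hence $\{(T,L)\}$ is the only stable set. For small $\delta$, Out recurs forever when $\beta\le1$ and eventually disappears when $\beta>1$.

**Example 2 (Minimality).**

| | $L$ | $C$ | $R$ |
|---|---|---|---|
| $T$ | 1, 1 | 1, 0 | 0, 0 |
| $B$ | 1, 1 | 0, 0 | 1, 0 |

Every profile in which player 2 chooses $L$ is perfect. Player 1 strictly prefers $T$ when $\theta_2(C)>\theta_2(R)$, and $B$ under the reverse inequality. The only stable set is therefore $\{(T,L),(B,L)\}$. With $\beta\le1$, the conventions spread along the whole segment of equilibria. With $\beta>1$, only neighborhoods of its endpoints survive.

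### 3.3 Exact Convergence in All Games

We now run Algorithm 1 in stages $j=1,2,\dots$, with every $\beta_i=1$. Let $Z_j=\Delta^{q_j}$ and
$$m_j=\frac{2^{-|Z_j|-j-3}}{q_j},\qquad q_{j+1}=\frac8{m_j},\qquad\eta_j=e^{-1/m_j},\qquad\lambda_j=e^{-1/\eta_j},\qquad M_j=\lceil\lambda_j^{-2}\rceil,$$
where $q_1$ is large enough that all tremble sets are nonempty.

**Algorithm 2: Staged Version.** Start with $P_1=Z_1$. In stage $j$:

1. Divide $(1/q_j,2/q_j)$ into $2^{|Z_j|+j}$ intervals of length $8m_j$, and let $r_j$ be the midpoint of a uniformly chosen one. Player 1 makes this choice public by randomizing between two actions for $|Z_j|+j$ rounds.
2. Give the centers in $P_j$ the ages $1,\dots,|P_j|$ and the remaining centers the ages $L_j,L_j+1,\dots$, in a fixed order.
3. Run Algorithm 1 from these ages, with exploration probability $\xi_j$, until $2\ell_j$ conventions have ended. The epoch counter $k$ continues across stages.
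4. Let $H_j$ be the set of centers credited for the last $\ell_j$ conventions, and put
$$P_{j+1}=Z_{j+1}\cap N_{r_j-3m_j}(H_j).$$

**Theorem 2.** There are sequences $L_j,\ell_j,\xi_j$, depending only on the action sets, such that Algorithm 2 has the following properties in every game.

(i) Almost surely, $\Lambda$ is a stable set.

(ii) For every stable set $S$ and every $\delta>0$, $\Pr(\operatorname{Haus}(\Lambda,S)\le\delta)>0$.

(iii) Almost surely, the fraction of failed epochs tends to zero.

In particular, $\Lambda$ has the iterated dominance and forward induction properties that Kohlberg and Mertens (1986) prove for stable sets.

### 3.4 Selection among Stable Payoffs

Suppose $G$ has finitely many equilibrium payoff vectors. This holds for the normal forms of generic extensive-form games with perfect recall (Kreps and Wilson, 1982). Call a payoff vector $v$ *stable* if $U\equiv v$ on some stable set. At least one exists: some connected component of equilibria is robust (Kohlberg and Mertens, 1986), and $U$ is constant on it.

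Fix $\gamma>0$ and continuous functions $f_i:[0,1]\to(0,\infty)$, and add the following rule to Algorithm 1. Suppose a convention $\pi$ has just been established, and let $\pi^-$ be the preceding convention since the last reset, if there is one. Player $i$ *objects* for sure if $|U_i(\pi)-U_i(\pi^-)|>\gamma$, and otherwise with probability $\xi^{f_i(U_i(\pi))}$. In the next epoch, objectors break away and ordinary exploration is suspended. If that epoch fails, all ages are *reset* to their initial values.

**Theorem 3.** Suppose $G$ has finitely many equilibrium payoff vectors, $\beta>1$, and $\delta>0$. Let $V^*$ be the set of stable payoff vectors that maximize $\min_if_i(v_i)$. For every sufficiently small $\gamma$, there is $\delta_0>0$ such that the following holds whenever Assumption 1 holds with accuracy $\delta_0$. Almost surely, the lower limit of the fraction of epochs that succeed with payoffs within $\delta$ of $V^*$ is at least $1-o(1)$ as $\xi\to0$.

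The proof is in Appendix D.

## 4 Proof of Theorem 1

The proof has three steps. We reduce the dynamics to a Markov chain of conventions and ages. We then show that, when $\beta>1$, this chain settles on a minimal cover. Finally, we match minimal covers with stable sets.

### 4.1 The Chain of Conventions

The *error-free process* is the one in which every estimate equals the profile being played. The next lemma applies to all three versions of the dynamics.

**Lemma 2.** An event that has positive probability in the error-free process has positive probability in the actual process. An event that is unaffected by finitely many epochs, and has probability one in the error-free process from every state, has probability one in the actual process.

*Proof.* Each transition probability in epoch $k$ is at least $1-e^{-k}$ times its error-free counterpart. From any state at epoch $k_0$, the actual law therefore dominates $\prod_{k\ge k_0}(1-e^{-k})$ times the error-free law. This product is positive and tends to one as $k_0\to\infty$. ∎

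From now on we study the error-free process. An *episode* consists of a search and the convention that follows it. The trembles $\theta^t$ of successive episodes are independent and uniform on $\Theta$. A search epoch succeeds exactly when all players have drawn the same hypothesis, and search epochs within an episode are independent trials. Hence the search ends almost surely, and
$$\Pr(\pi^t=\pi\mid\theta^t,\text{past})\ \propto\ \prod_i\psi_i(\pi)\ \propto\ \alpha(\pi)^{-\beta}\,\mathbf 1\{\pi\in C(\theta^t)\}.\tag{2}$$
Every convention also ends almost surely, so (2) governs the process from any state once the current episode is over. Its law does not depend on $\xi$.

Let $D_t=t-s$, where $s<t$ is the last episode with $\theta^s=\theta^t$, and let $D_t=t$ if there is no such episode. Then
$$\Pr(D_t>d)\le(1-1/|\Theta|)^d.\tag{3}$$
If $s$ exists, then $\pi^s\in C(\theta^t)$, and its age in episode $t$ is at most $D_t$.

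**Lemma 3.** Almost surely, the average number of failed epochs per episode has upper limit at most a constant that does not depend on $\xi$. This remains true with the resets of Section 3.4.

*Proof.* Once every tremble has occurred, $C(\theta^t)$ contains a profile of age at most $D_t+|Z|$. This also holds if a reset has intervened, because then all ages obey that bound. Each search epoch therefore succeeds with probability at least $|X|^{-n}(D_t+|Z|)^{-\beta}$.

The number of failed epochs in episode $t$, including the one that ends the convention, can thus be bounded by $1+\zeta_t|X|^n(D_t+|Z|)^\beta$. Here the $\zeta_t$ are independent standard exponential variables, independent of the trembles. Extend $(\theta^t,\zeta_t)$ to a two-sided i.i.d. sequence, which can only increase $D_t$. The bound becomes stationary and ergodic, and it is integrable by (3). The ergodic theorem gives the claim. ∎

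### 4.2 Absorption in a Minimal Cover

This subsection uses only (2) and the fact that each $C(\theta)$ is nonempty.

A set $P\subseteq Z$ is *leading* if its elements are younger than all other centers. The set $Z$ itself is a leading cover. An episode is *greedy* if its convention has the least age in $C(\theta^t)$. By (2), a greedy episode with any prescribed tremble has conditional probability at least $1/(|\Theta||X|)$.

For $z$ in a cover $P$, a *witness* for $z$ is a tremble $\theta\in\Theta$ such that $z$ is the only element of $P$ within $r$ of $C(\theta)$. The set $P\setminus\{z\}$ is a cover exactly when $z$ has no witness. If $P$ is leading, a greedy episode at a witness for $z$ credits $z$ and leaves $P$ leading.

**Lemma 4.** If $P$ is a leading cover, then some sequence of at most $|Z|^2$ greedy episodes, crediting only elements of $P$, makes a minimal cover $H\subseteq P$ leading.

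*Proof.* If every element of $P$ has a witness, then $P$ is minimal. Otherwise, credit each element that has a witness, using one greedy episode for each. The oldest element of $P$ now has no witness. Removing it leaves a smaller leading cover. Repeat. ∎

**Lemma 5.** Let $\beta>1$. Suppose the elements of a cover $P\subseteq Z$ have ages at most $|Z|$, and all other centers have ages at least $L>|Z|$. The probability that a center outside $P$ is ever credited is at most $c_0L^{1-\beta}$, where $c_0$ depends only on $|X|,|Z|,|\Theta|$ and $\beta$.

*Proof.* Number the episodes from $t=1$, and suppose that no outside center has been credited before episode $t$. Then $P$ is still leading, and outside centers have ages at least $L+t-1$.

The set $C(\theta^t)$ contains a profile of age at most $D_t+|Z|$. If $\theta^t$ has occurred before, this was noted after (3). If it has not, then $D_t=t$ and the claim follows because $P$ is a cover.

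An outside center is credited only if no element of $P$ is within $r$ of $\pi^t$, in which case $\alpha(\pi^t)\ge L+t-1$. By (2), the probability that this first happens in episode $t$ is at most
$$|X|\,\frac{\mathbb E\,(D_t+|Z|)^\beta}{(L+t-1)^\beta}.$$
The expectation is bounded uniformly in $t$ by (3). Summing over $t$ proves the lemma. ∎

**Proposition 2.** Let $\beta>1$.

(a) From any ages at which a cover $P$ is leading, there is positive probability that only elements of $P$ are ever credited.

(b) From any ages, almost surely the set of centers credited infinitely often is a minimal cover.

*Proof.* Fix $L>|Z|$ with $c_0L^{1-\beta}\le1/2$. Use Lemma 4 to make a minimal cover $H\subseteq P$ leading. Then run $L$ greedy episodes, cycling through witnesses for the elements of $H$. Afterward, the elements of $H$ have ages at most $|Z|$, and all other centers have ages above $L$. Lemma 5 now applies to $H$. Thus, with probability at least
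$$p_0=\tfrac12(|\Theta||X|)^{-|Z|^2-L},$$
only elements of $P$ are ever credited, and eventually only elements of $H$ are. This proves (a).

Let $\mathcal E$ be the event that all credits eventually fall in one minimal cover. Taking $P=Z$ shows that $\mathcal E$ has conditional probability at least $p_0$ after every history. By Lévy's zero-one law, $\Pr(\mathcal E)=1$. Once all credits fall in a minimal cover, each element is credited whenever one of its witnesses is drawn. This happens infinitely often, which proves (b). ∎

### 4.3 From Minimal Covers to Stable Sets

**Lemma 6.** Suppose Assumption 1(a) holds. Let $H$ be a minimal cover, let $s<r$, and let $S\subseteq N_s(H)$ be robust. Then $H\subseteq N_s(S)$.

*Proof.* Let $H'=H\cap N_s(S)$. Then $S\subseteq N_s(H')$, so $\rho(H')\le s<r$ by Lemma 1(a). Hence $H'$ is a cover, and minimality gives $H'=H$. ∎

**Lemma 7.** Suppose Assumption 1(a) holds and $S$ is stable. From any ages, there is a sequence of $|\Theta|$ episodes of positive probability, with conventions in $N_{2r}(S)$, after which a cover $P\subseteq N_{3r}(S)$ is leading. Consequently, if $\beta>1$, there is positive probability that all conventions lie in $N_{4r}(S)$.

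*Proof.* The set $H_0=Z\cap N_{1/q}(S)$ satisfies $S\subseteq N_{1/q}(H_0)$. So $\rho(H_0)\le1/q<r$, and $H_0$ is a cover. Let each tremble occur once, with a convention in $N_r(H_0)\subseteq N_{2r}(S)$. The centers credited in these episodes form a leading cover in $N_{3r}(S)$. The last claim follows from Proposition 2(a). ∎

*Proof of Theorem 1.* By Lemma 2, it suffices to consider the error-free process from an arbitrary state.

(i) In episode $t$, all ages are at most $t+a_0$ for a constant $a_0$. By (2), each $\pi\in\bigcup_\theta C(\theta)$ is the convention with conditional probability at least $(|\Theta||X|)^{-1}(t+a_0)^{-\beta}$. These bounds have infinite sum when $\beta\le1$. The conditional Borel–Cantelli lemma gives $\Lambda=\bigcup_\theta C(\theta)$ almost surely, and Assumption 1(b) applies.

(ii) Let $H$ be the minimal cover from Proposition 2(b). Each convention is within $r$ of the center it credits, so $\operatorname{Haus}(\Lambda,H)\le r$. Put $s=\rho(H)<r$. By Lemma 1(b) and (c), $N_s(H)$ contains a stable set $S$. Lemma 6 gives $\operatorname{Haus}(H,S)\le s$. Therefore $\operatorname{Haus}(\Lambda,S)\le2r<\delta/2$.

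(iii) By Lemma 7, $\Lambda\subseteq N_{4r}(S)$ with positive probability. By the proof of (ii), $\Lambda$ is within Hausdorff distance $2r$ of a stable set $S'$, so $S'\subseteq N_{6r}(S)$. For large $q$, Lemma 1(d) gives $\operatorname{Haus}(S',S)\le\delta/2$. Hence $\operatorname{Haus}(\Lambda,S)\le\delta$.

(iv) The numbers of successful epochs in successive episodes are i.i.d., with mean at least $1/(n\xi)$. Combine the strong law of large numbers with Lemma 3. ∎

## 5 Proof of Theorem 2

Two issues remain. The parameters must eventually be fine enough for every game. In addition, later stages must stay strictly inside the region kept by earlier stages, because Lemma 6 needs $s<r$. The random radius settles the second issue. The following proposition, proved in Appendix C, settles the first.

**Proposition 3.** Let $\eta=e^{-1/m}$, $\lambda=e^{-1/\eta}$ and $M=\lceil\lambda^{-2}\rceil$. For each game there is $m_0>0$ such that the following holds for all $m<m_0$, all $r>0$ and all closed $H\subseteq\Delta$. If $\rho(H)\le r-m$, then $H$ is a cover. If $\rho(H)\ge r+m$, then it is not.

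Again we work with the error-free process.

**Choice of parameters.** Define three bad events for stage $j$:

- (B1) $|r_j-\rho(H)|<4m_j$ for some $H\subseteq Z_j$.
- (B2) $H_j$ is not a minimal cover.
- (B3) $P_j$ is a cover, but a center outside $P_j$ is credited.

We arrange that each has conditional probability at most $2^{-j}$, whatever happened in earlier stages.

Each of the $2^{|Z_j|}$ numbers $\rho(H)$ is at distance less than $4m_j$ from at most one possible radius. This gives the bound for (B1). For (B3), choose $L_j$ by Lemma 5, whose constant does not depend on payoffs.

For (B2), fix the radius, the initial ages and the map $\theta\mapsto C(\theta)$. By Proposition 2(b), as $\ell\to\infty$, the probability tends to one that all credits after episode $\ell$ fall in one minimal cover. So does the probability that every tremble occurs in episodes $\ell+1,\dots,2\ell$. When both events occur, the centers credited in those episodes form exactly that minimal cover. There are only finitely many possible radii, initial ages and maps in stage $j$. A single $\ell_j\ge|\Theta|+|Z_j|^2$ therefore works for all games.

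**Proof of (i).** By the Borel–Cantelli lemma, there is almost surely a stage $j_0$ from which no bad event occurs and Proposition 3 applies. Let $j\ge j_0$. Since (B1) fails, Assumption 1(a) holds in stage $j$, and
$$\rho(H_j)\le r_j-4m_j .$$
By Lemma 1(b), the sets $F_j'=N_{r_j-4m_j}(H_j)$ and $F_j=N_{r_j-2m_j}(H_j)$ are robust.

Each point of $F_j'$ is within $1/q_{j+1}<m_j$ of a center in $Z_{j+1}$, and that center belongs to $P_{j+1}$. Hence $\rho(P_{j+1})\le1/q_{j+1}<r_{j+1}$, so $P_{j+1}$ is a cover. Since (B3) fails, stage $j+1$ credits only elements of $P_{j+1}$. Its conventions, and also the set $F_{j+1}$, therefore lie in
$$N_{r_{j+1}}(P_{j+1})\subseteq N_{r_j-3m_j+r_{j+1}}(H_j)\subseteq F_j,$$
where we used $r_{j+1}<m_j/4$.

It follows that the $F_j$ are nested and that $\Lambda\subseteq F:=\bigcap_{j\ge j_0}F_j$. By Lemma 1(c), $F$ contains a stable set $S$. Apply Lemma 6 in stage $j$ with $s=r_j-2m_j$. It gives $H_j\subseteq N_{r_j}(S)$, and so $F_j\subseteq N_{2r_j}(S)$. Letting $j\to\infty$ yields $F=S$, and thus $\Lambda\subseteq S$.

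Conversely, each point of $S$ is within $r_j$ of $H_j$, and each element of $H_j$ is within $r_j$ of a convention of stage $j$. Hence $S\subseteq\Lambda$, and $\Lambda=S$.

**Proof of (ii).** Take $\delta'$ from Lemma 1(d). Choose $j\ge3$ so large that $8/q_j<\delta'$ and Proposition 3 applies from stage $j$ on. With positive probability, (B1) fails in stage $j$ and the stage proceeds as follows. It first follows the sequence in Lemma 7, then the sequence in Lemma 4, and then cycles through witnesses for the resulting minimal cover. In that case $H_j$ is a minimal cover contained in $N_{3r_j}(S)$.

Conditionally on this, no later stage has a bad event with probability at least $1-3\cdot2^{-j}>0$. The proof of (i), which did not use (B3) at stage $j_0$, then applies with $j_0=j$. It shows that $\Lambda$ is stable and that $\Lambda\subseteq F_j\subseteq N_{4r_j}(S)$. Lemma 1(d) gives $\operatorname{Haus}(\Lambda,S)\le\delta$.

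**Proof of (iii).** Ages in stage $j$ never exceed $L_j+|Z_j|+2\ell_j$. The success probability of a search epoch therefore has a positive lower bound that depends on neither the payoffs nor $\xi_j$. Choose $\sigma_j\ge1$ so that stage $j$ has more than $\sigma_j$ failed epochs with probability at most $2^{-j}$. Then choose $\xi_j$ so that its first convention lasts at least $j(\sigma_1+\dots+\sigma_{j+1})$ epochs with probability at least $1-2^{-j}$. By the Borel–Cantelli lemma, almost surely the fraction of failed epochs is $O(1/j)$ throughout stage $j+1$. ∎

## 6 Concluding Remarks

Under changing trembles, the rate at which precedents are forgotten determines whether hypothesis testing supports all perfect equilibria or a single stable set. The minimality requirement of Kohlberg and Mertens arises from recency, without any player trying to achieve it.

The results concern the long run. We give no useful bound on convergence time, and the stages of Algorithm 2 are extremely long. The players also rely on observed actions and a common clock. Finally, Kohlberg–Mertens stable sets need not be connected or satisfy backward induction, and our limit sets share these features. It remains to be seen whether richer trembles lead in the same way to the stable sets of Mertens (1989), and whether payoff observations alone suffice.

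## Appendix A: Proof of Lemma 1

Part (a) is the triangle inequality. Since $\Delta$ is convex, $\operatorname{dist}(N_s(F),\pi)=\max\{\operatorname{dist}(F,\pi)-s,0\}$ for $\pi\in\Delta$, which gives (b).

For (c), compactness implies that the intersection of a chain is nonempty and that each of its neighborhoods contains a member of the chain. The intersection is therefore robust by (a), and Zorn's lemma gives a stable subset of any robust set.

Now let $F$ be robust and let $|\theta^k|\to0$. There are $\pi^k\in E(\theta^k)$ with $\operatorname{dist}(\pi^k,F)\to0$, and all their limit points lie in the closed set $F\cap\mathrm{PE}$. Hence $F\cap\mathrm{PE}$ is robust. If $F$ is stable, it follows that $F\subseteq\mathrm{PE}$.

The nonempty closed subsets of $\Delta$ form a compact space in the Hausdorff metric. If (d) failed, a sequence of robust sets would converge to a proper closed subset of $S$. That subset would be robust by (a), contradicting minimality. ∎

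## Appendix B: Proof of Proposition 1

Suppose $|\theta|\le\eta$, all coordinates of $\theta$ are at least $2\lambda$, and $1/M\le\lambda$. Rounding the coordinates down to multiples of $1/M$ gives a tremble $\lfloor\theta\rfloor\in\Theta$. By (1),
$$C(\lfloor\theta\rfloor)\subseteq E_{6K/M}(\theta),\qquad E(\theta)\subseteq N_{1/M}\big(C(\lfloor\theta\rfloor)\big).\tag{4}$$
For fixed $\theta$, compactness shows that $E_\epsilon(\theta)$ converges to $E(\theta)$ in the Hausdorff metric as $\epsilon\to0$.

Take $r$ outside the finite set $\{\rho(H):H\subseteq Z\}$, and choose $m>0$ with $|\rho(H)-r|>2m$ for all $H\subseteq Z$. Let $\eta$ be so small that, for all $|\theta|\le\eta$ and all $H\subseteq Z$,
$$\operatorname{dist}(H,E(\theta))\le\rho(H)+m,\qquad E(\theta)\subseteq N_{\delta/2}(\mathrm{PE}).$$
Choose finitely many trembles of size at most $\eta$, of two kinds:

- for each nonempty $H\subseteq Z$ with $\rho(H)>r$, a tremble $\theta^H$ with $\operatorname{dist}(H,E(\theta^H))>r+m$;
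- trembles whose equilibria together come within $\delta/2$ of every point of $\mathrm{PE}$.

Let $\lambda$ be so small that all their coordinates are at least $2\lambda$, and then let $M$ be large.

If $\rho(H)<r$, then $\operatorname{dist}(H,C(\theta))\le\rho(H)+m+1/M\le r$ for every $\theta\in\Theta$. If $\rho(H)>r$, then (4) gives $C(\lfloor\theta^H\rfloor)\subseteq N_m(E(\theta^H))$, so $H$ is not a cover. This proves Assumption 1(a).

The trembles of the second kind, together with (4), place every perfect equilibrium within $\delta$ of $\bigcup_\theta C(\theta)$. For the reverse inclusion, suppose that points of $\bigcup_\theta C(\theta)$ lay outside $N_\delta(\mathrm{PE})$ for arbitrarily large $M$. The trembles of size at most $\eta$ with all coordinates at least $\lambda$ form a compact set. Passing to a limit would give a point of some $E(\theta)$, with $|\theta|\le\eta$, at distance at least $\delta$ from $\mathrm{PE}$. This contradicts the choice of $\eta$ and proves Assumption 1(b). ∎

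## Appendix C: Proof of Proposition 3

We use two facts from real algebraic geometry (Bochnak, Coste and Roy, 1998). First, a set or function defined by a first-order formula from semi-algebraic data is semi-algebraic. Second, a semi-algebraic function of $\eta>0$ either vanishes near zero or is asymptotic there to $c\eta^a$, with $c\ne0$ and $a$ rational. The relation $\pi\in E_\epsilon(\theta)$ is semi-algebraic in $(\pi,\epsilon,\theta)$.

**An upper bound on distances.** Let $g(\theta)$ be the infimum of all $s$ for which there are arbitrarily small trembles $\theta'$ with $E(\theta')\subseteq N_s(E(\theta))$. Let $\omega(\eta)=\sup_{|\theta|\le\eta}g(\theta)$. For every closed $H$ and every $|\theta|\le\eta$,
$$\operatorname{dist}(H,E(\theta))\le\rho(H)+\omega(\eta).\tag{5}$$
Any sequence with $|\theta^k|\to0$ has a subsequence along which $E(\theta^k)$ converges in the Hausdorff metric. Along that subsequence $g(\theta^k)\to0$. Hence $\omega(\eta)\to0$. Since $\omega$ is semi-algebraic, there is $\kappa\ge1$ with $\omega(\eta)\le\eta^{1/\kappa}$ for small $\eta$.

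**Representing arbitrarily small trembles.** Call $s>0$ *adequate* for $\eta$ if, for every sufficiently small tremble $\theta'$, there is a tremble $\theta$ such that
$$|\theta|\le\eta,\qquad\min_{i,a}\theta_i(a)\ge s,\qquad E_s(\theta)\subseteq N_\eta(E(\theta')).\tag{6}$$
Any positive number below an adequate one is adequate.

Some $s$ is adequate. Otherwise, there are trembles $\theta^k$ with $|\theta^k|\le1/k$ for which (6) has no solution when $\theta'=\theta^k$ and $s=1/k$. Pass to a subsequence along which $E(\theta^k)$ converges. Fix a term $\theta$ of this subsequence such that $|\theta|\le\eta$ and $E(\theta)$ is within Hausdorff distance $\eta/2$ of all later equilibrium sets. For large $k$, the coordinates of $\theta$ exceed $1/k$, and $E_{1/k}(\theta)\subseteq N_{\eta/2}(E(\theta))$. Then $\theta$ solves (6), a contradiction.

The supremum of the adequate numbers is thus a positive semi-algebraic function of $\eta$. After enlarging $\kappa$, it is at least $\eta^\kappa$ for small $\eta$.

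**Conclusion.** For all sufficiently small $m$, the stated parameters satisfy
$$\omega(\eta)+1/M<m,\qquad\eta<m/2,\qquad 6K/M\le2\lambda<\eta^\kappa .$$
If $\rho(H)\le r-m$, then (5) gives $\operatorname{dist}(H,C(\theta))\le r$ for every $\theta\in\Theta$, so $H$ is a cover.

If $\rho(H)\ge r+m$, there are arbitrarily small $\theta'$ with $\operatorname{dist}(H,E(\theta'))>r+m/2$. Choose one for which (6) has a solution $\theta$ with $s=2\lambda$. By (4),
$$C(\lfloor\theta\rfloor)\subseteq E_{2\lambda}(\theta)\subseteq N_\eta(E(\theta')).$$
Hence $\operatorname{dist}(H,C(\lfloor\theta\rfloor))>r$, and $H$ is not a cover. ∎

## Appendix D: Proof of Theorem 3

Let $\mathrm{NE}_v$ be the compact set of equilibria with payoff vector $v$, and let $W(v)=\min_if_i(v_i)$. Take $2\gamma$ smaller than the distance between any two distinct equilibrium payoff vectors. Take $\nu>0$ such that $2\nu$ is smaller than every value of $W$ on these vectors and every nonzero difference of such values. Choose $\delta_0$ so that, for each $v$:

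- $N_{2\delta_0}(\mathrm{NE}_v)$ contains no equilibrium with another payoff vector;
- on $N_{\delta_0}(\mathrm{NE}_v)$, we have $\|U-v\|\le\min\{\delta,\gamma/2\}$ and $|W(U)-W(v)|\le\nu$.

By Lemma 2, we may work with the error-free process. By Assumption 1(b), each convention lies in exactly one set $N_{\delta_0}(\mathrm{NE}_v)$. Call $v$ its *class*. A sure objection occurs exactly when the class changes. Resets divide the episodes into i.i.d. cycles, and within a cycle all conventions except possibly the last have the same class. We bound the expected number of episodes of each class in a cycle.

*Unstable classes.* Suppose every $C(\theta)$ contains a profile of class $v$. The centers within $\delta_0+r$ of $\mathrm{NE}_v$ then form a cover $H$. By Assumption 1(a) and Lemma 1, the set $N_r(H)\subseteq N_{2\delta_0}(\mathrm{NE}_v)$ contains a stable set. That set consists of equilibria, so it lies in $\mathrm{NE}_v$, and $v$ is stable. Therefore, if $v$ is not stable, some tremble forces a change of class. The expected number of episodes of class $v$ is then at most $1+|\Theta|$.

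*Stable classes.* Each episode of class $v$ ends the cycle with probability at least $\xi^{W(v)+\nu}$. The expected number of such episodes is at most $\xi^{-W(v)-\nu}$.

*Optimal classes.* Let $v^*\in V^*$, and let $S\subseteq\mathrm{NE}_{v^*}$ be stable. By Lemma 7, the process without resets stays in $N_{4r}(S)\subseteq N_{\delta_0}(S)$ forever with a probability $p_1>0$ that does not depend on $\xi$. Along such a path, each episode draws an objection with probability at most $n\xi^{W(v^*)-\nu}$. The expected number of episodes of class $v^*$ is therefore at least
$$(p_1/n)\,\xi^{-W(v^*)+\nu}.$$

By the choice of $\nu$, this lower bound tends to infinity as $\xi\to0$ and dominates the upper bounds for all classes outside $V^*$. The renewal-reward theorem shows that the long-run fraction of episodes with a class in $V^*$ and no objection tends to one.

An episode with an objection has one successful epoch. In episodes without one, the numbers of successful epochs are i.i.d., independent of the class, with mean at least $1/(n\xi)$. By Lemma 3, failed epochs contribute only a bounded amount per episode on average. The stated bound on the fraction of epochs follows. ∎
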